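# The exact worst-case noise threshold for identifying partially-joint structures in multi-source data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrative decompositions of multi-source data classify latent scores by the set of sources that share them. We determine how much worst-case error this partially-joint structure can withstand. Suppose that the scores are linearly independent and that each source-wise score subspace is estimated, with the correct dimension, to within an angle $\theta<\pi/4$. For sufficiently many subjects, the structure is identifiable over all models with spectral gap at least $\gamma$ and *parity order* at most $t$ if and only if $t\sin^2 2\theta<\gamma$. The parity order is a combinatorial quantity within one of the VC dimension of the sharing patterns. It is at most three for hierarchical sharing, whatever the number of sources. An algorithm that is polynomial in the number of sources attains the threshold. Under noise of bounded operator norm, access to the full data matrices does not improve on it. For orthogonal scores and a known structure, we also show that the worst-case minimax error in estimating the score subspaces is given, within a factor of 2.1, by the adversary bound of quantum query complexity.

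## 1. Introduction

Many studies record several groups of variables on one set of subjects. Multi-omics experiments are the leading example. With $K$ sources and $n$ subjects, the data blocks are modeled as

$$X_k=Z_k+E_k\in\mathbb R^{p_k\times n},\qquad k=1,\dots,K, \tag{1}$$

where $Z_k$ has low rank and $E_k$ is noise. The row space $V_k\subset\mathbb R^n$ of $Z_k$ is the *signal score subspace*. A latent score may belong to one, several or all of the $V_k$. The *partially-joint structure* $\mathfrak S$ records the number $r(S)$ of scores shared by exactly the sources in $S$.

Choi and Jung (2022) proposed to identify $\mathfrak S$ from source-wise estimates $\widehat V_k$ alone. Their method, PSI, visits all $2^K-1$ sets of sources, accepts flag means that lie within an angle threshold of the subspaces involved, and deflates. Their theory concerns uniqueness without noise. It leaves open how accurate the $\widehat V_k$ must be, whether the exponential search is needed, and whether reducing the data to subspaces loses anything.

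In this paper we answer these questions for worst-case errors, assuming linearly independent scores. Let each $\widehat V_k$ have the correct dimension and lie within an angle $\theta<\pi/4$ of $V_k$. Section 2 defines a gap $\gamma\in(0,1]$, equal to one for orthogonal scores, and an integer $t$, the parity order of $\mathfrak S$. For $n\ge 2^{t-1}+K-t$, identification over all models with these parameters is possible if and only if

$$t\,\sin^2 2\theta<\gamma . \tag{2}$$

The number of sources does not enter (2). For orthogonal scores shared hierarchically, the tolerance is at least $17.6^\circ$ for every $K$. There is also a structure with this tolerance on which PSI fails, for every value of its tuning parameter, at an error of $\arcsin K^{-1/2}$.

Our algorithm attains (2) with at most $K(m+1)$ eigenvalue problems, where $m\le n$ is the number of sharing patterns present. For noise of bounded operator norm, the critical signal-to-noise ratio among all procedures that see the $X_k$ is $2\sqrt{t/\gamma}$, and the subspaces suffice to attain it.

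The algorithm counts shared scores without locating them, and locating them can be much harder. For orthogonal scores, we show that the unavoidable amplification of $\theta$ is, up to a constant, the quantum query complexity of distinguishing the wanted sharing patterns from the others. A version holds for well-conditioned non-orthogonal scores.

Joint and individual decompositions were developed by Lock et al. (2013) and Feng et al. (2018). Partially shared scores are also modeled by Gaynanova and Li (2019), Yi et al. (2023) and Prothero et al. (2024). Sergazinov et al. (2024) give deterministic sufficient conditions for recovering the joint rank, mainly for two sources. Under independent Gaussian noise, Yang and Ma (2025) and Song et al. (2026) obtain minimax bounds for the fully joint subspace, and Kim and Jung (2026) construct asymptotic alignment tests that extend to partial sharing. We know of no earlier exact worst-case threshold for the whole structure with $K\ge3$. Our errors may be biased and dependent across subjects and sources. For independent and identically distributed noise our conditions are sufficient, and we do not claim that they are necessary.

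Several tools come from other areas. The lower bound deforms the signed hypercube matrix of Huang (2019), in the exterior algebra form of Karasev (2019). The algorithm uses the inclusion–exclusion bounds of Calders and Goethals (2007) and standard monomials of set systems (Anstee et al., 2002). It adds one coordinate at a time, as in population recovery (Wigderson and Yehudayoff, 2016). The score estimator is built from a span program (Reichardt, 2009).

Section 2 sets up the framework, Section 3 describes the estimators and Section 4 states the theorems. Section 5 contains worked examples. The proofs are in the supplementary material at the end.

## 2. Statistical framework

### 2.1. Partially-joint structures

Let $K\ge2$ and $\mathcal K=\{1,\dots,K\}$. Nonempty subsets of $\mathcal K$ are called *index-sets*. We write $P_k$ and $\widehat P_k$ for the orthogonal projections onto $V_k$ and $\widehat V_k$, and $\|\cdot\|$ for the Euclidean or operator norm.

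**Definition 1.** Nonzero subspaces $V_1,\dots,V_K$ of $\mathbb R^n$ form a *model* if there are subspaces $W_S$, one for each index-set, whose sum is direct and for which
$$V_k=\bigoplus_{S\ni k}W_S,\qquad k\in\mathcal K .$$
With $r(S)=\dim W_S$, the *partially-joint structure* is $\mathfrak S=\{(S,r(S)):r(S)>0\}$. The model is *orthogonal* if the $W_S$ can be chosen mutually orthogonal.

This is the block-sparse factorization $Z=UW^\top$ of Choi and Jung (2022, Section 2.1), with the score matrix $W$ and the active loadings of each source of full column rank. We do not impose their later orthogonalization of scores with overlapping index-sets. Orthogonal models correspond to the constraint $W^\top W=I$ of Gaynanova and Li (2019).

Put $m=|\mathfrak S|$ and $\mathcal A=\{\emptyset\}\cup\{S:r(S)>0\}$. For an index-set $J$,
$$d(J):=\dim\bigcap_{k\in J}V_k=\sum_{S\supseteq J}r(S).$$
The sources in $J$ form a model of their own, with ranks $r_J(T)=\sum_{S:\,S\cap J=T}r(S)$. By Möbius inversion,

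$$r_J(T)=\sum_{T\subseteq S\subseteq J}(-1)^{|S\setminus T|}\,d(S),\qquad\emptyset\ne T\subseteq J . \tag{3}$$

In particular, the $V_k$ determine $\mathfrak S$.

We write $\angle(w,V)$ for the angle between a vector and a subspace. For subspaces of equal dimension, $\angle(V,V')$ is the largest principal angle. It is a metric, and its sine is the norm of the difference of the two projections. The estimates are *compatible* with a model if
$$\dim\widehat V_k=\dim V_k\quad\text{and}\quad\angle(\widehat V_k,V_k)\le\theta_k\qquad(k\in\mathcal K),$$
for given $\theta_k\in[0,\pi/4)$. We write $\theta$ when these bounds are equal.

### 2.2. Gap and parity order

Shared scores cannot be told from nearly shared ones without some separation. A model has *gap at least* $\gamma\in(0,1]$ if, for every index-set $J$,

$$\sum_{k\in J}\sin^2\angle(w,V_k)\ge\gamma\qquad\text{for all unit } w\perp\bigcap_{k\in J}V_k . \tag{4}$$

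The left side is the flag mean objective used by PSI. Equivalently, the nonzero eigenvalues of $\sum_{k\in J}(I-P_k)$ are at least $\gamma$. Every model has a positive gap. Orthogonal models have gap one, because these eigenvalues are then integers.

**Definition 2.** An index-set $J$ with $|J|\ge2$ is *switchable* if $r_J(T)>0$ for all nonempty $T\subseteq J$ of even size, or for all $T\subseteq J$ of odd size. The *parity order* $t(\mathfrak S)$ is the largest size of a switchable set.

Recall that $\mathcal A$ *shatters* $J$ if every subset of $J$ equals $S\cap J$ for some $S\in\mathcal A$. The VC dimension $v$ of $\mathcal A$ is the largest size of a shattered set. Let $R=\max_k\dim V_k$.

**Lemma 2.1.** $\max\{2,v\}\le t(\mathfrak S)\le\min\{K,\ v+1,\ 2+\log_2R\}$.

**Example 2.1.** The parity order is at most three, for any $K$ and any ranks, in each of the following cases:

1. Any two index-sets present are nested or disjoint. We call this hierarchical sharing. It includes the model with only joint and individual scores.
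2. The sources are ordered, say in time, and each index-set present is an interval.
3. No score is shared by more than two sources.

Each property passes to the restriction on $J$. Each fails for both the even and the odd subsets of $J$ once $|J|\ge4$.

## 3. Estimation

### 3.1. Partially-joint Structure Estimation

We estimate a small number of the dimensions $d(J)$ and obtain the ranks by exact linear algebra. No subspace is deflated, so angular errors do not accumulate.

*Step (a): a spectral count.* Let $\widetilde d(J)$ be the number of nonnegative eigenvalues of

$$M_J=\sum_{k\in J}\cos(2\theta_k)\,\big(\widehat P_k-\cos^2\theta_k\,I\big). \tag{5}$$

For equal angles, this counts the eigenvalues of $\sum_{k\in J}\widehat P_k$ that are at least $|J|\cos^2\theta$. That is the cutoff used by Feng et al. (2018) for the fully joint rank.

*Step (b): a combinatorial check.* Suppose that $d(S)$ has been estimated for all nonempty $S\subsetneq J$. Let $\mathcal I(J)$ be the set of integer values of $d(J)$ that make every right side of (3) nonnegative. If $\mathcal I(J)$ has exactly one element, we use it and skip Step (a).

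*Step (c): choosing the sets to examine.* Order the subsets $T\subseteq\mathcal K$ by the value of $\sum_{k\in T}2^k$, and put $x_T(S)=\mathbb 1\{T\subseteq S\}$. We add one source at a time. We maintain a family $\mathcal B$ such that the $x_T$, $T\in\mathcal B$, form a basis for the functions on the patterns found so far.

**Algorithm 1.** Start with $\widehat{\mathcal A}=\mathcal B=\{\emptyset\}$ and $\hat r\equiv0$. For $j=1,\dots,K$:

1. Set $\hat d(\{j\})=\dim\widehat V_j$. For each nonempty $T\in\mathcal B$ in increasing order, put $J=T\cup\{j\}$. If $\mathcal I(J)$ has exactly one element, let $\hat d(J)$ be that element. Otherwise let $\hat d(J)=\widetilde d(J)$.
2. Solve the system $\sum_{S\in\widehat{\mathcal A}}x_T(S)\,y(S)=\hat d(T\cup\{j\})$, $T\in\mathcal B$, for $y$.
3. For $S\in\widehat{\mathcal A}$, set $\hat r(S\cup\{j\})=y(S)$ and, if $S\ne\emptyset$, subtract $y(S)$ from $\hat r(S)$. Report failure unless all ranks are nonnegative integers.
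4. Set $\widehat{\mathcal A}=\{\emptyset\}\cup\{S:\hat r(S)>0\}$. Scan $\mathcal B\cup\{T\cup\{j\}:T\in\mathcal B\}$ in increasing order. Keep $T$ if $x_T$, as a function on $\widehat{\mathcal A}$, is linearly independent of those already kept. The sets kept form the new $\mathcal B$.

Return $\widehat{\mathfrak S}=\{(S,\hat r(S)):\hat r(S)>0\}$.

### 3.2. Partially-joint Score Subspace Estimation

Now let $\mathfrak S$ be known and let the angle bounds be equal. Choose a nonempty family $\mathcal F\subseteq\mathcal A\setminus\{\emptyset\}$ and put $\mathcal G=\mathcal A\setminus\mathcal F$. The target is $W_{\mathcal F}=\bigoplus_{S\in\mathcal F}W_S$. Examples are the scores of one index-set and the scores shared by at least two sources.

With mutually orthogonal $W_S$, the $V_k$ determine $W_{\mathcal F}$ for every $\mathcal F$. Without orthogonality we require $\mathcal F$ to be *upward closed*, meaning that no member of $\mathcal F$ is contained in a member of $\mathcal G$. Then $W_{\mathcal F}=\sum_{S\in\mathcal F}\bigcap_{k\in S}V_k$.

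Define the $\mathcal F\times\mathcal G$ matrices $D_k(S,T)=\mathbb 1\{k\in S\triangle T\}$ and $D_k^+(S,T)=\mathbb 1\{k\in S\setminus T\}$. With $\circ$ denoting the entrywise product, let

$$\mathrm{Adv}(\mathcal F)=\max\big\{\|\Gamma\|:\ \Gamma\in\mathbb R^{\mathcal F\times\mathcal G},\ \|\Gamma\circ D_k\|\le1\text{ for all }k\big\}. \tag{6}$$

For upward closed $\mathcal F$, define $\mathrm{Adv}^+(\mathcal F)$ in the same way from the $D_k^+$. The quantity (6) is the general adversary bound of Høyer et al. (2007). Up to universal constants, it equals the number of quantum queries to the indicator vector of $S\in\mathcal A$ needed to decide whether $S\in\mathcal F$ (Lee et al., 2011, Theorem 1.1). Our proofs do not use that fact.

Let $\mathcal F$ be upward closed. A semidefinite program (Lemma A.4) provides vectors $u_{Sk}\in\mathbb R^{m+1}$ with

$$\sum_{k\in S\setminus T}\langle u_{Sk},u_{Tk}\rangle=1\quad(S\in\mathcal F,\ T\in\mathcal G),\qquad\sum_k\|u_{Sk}\|^2\le\mathrm{Adv}^+(\mathcal F)\quad(S\in\mathcal A). \tag{7}$$

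For $z=(z_S)_{S\in\mathcal F}$ with $z_S\in\mathbb R^n$, put $Y_k(z)=\sum_{S\in\mathcal F,\,S\ni k}z_Su_{Sk}^\top$. Define

$$H(\xi)=\min_{z:\ \sum_Sz_S=\xi}\ \sum_k\Big(\|(I-\widehat P_k)Y_k(z)\|_F^2+\sin^2\theta\,\|Y_k(z)\|_F^2\Big). \tag{8}$$

This is a quadratic form, computable by least squares. The estimate $\widehat W_{\mathcal F}$ is spanned by eigenvectors for its $\sum_{S\in\mathcal F}r(S)$ smallest eigenvalues. When $\mathcal F$ has one member, it is a weighted flag mean.

For orthogonal models we first append $K$ artificial sources $\widehat V_{K+k}=\widehat V_k^\perp$ and replace each $S\in\mathcal A$ by $S\cup\{K+k:k\notin S\}$. Every $\mathcal F$ then becomes upward closed, and we apply (7) and (8).

### 3.3. Tuning Parameter Selection

Algorithm 1 uses the bounds $\theta_k$, but neither $\gamma$ nor $t(\mathfrak S)$. If $\gamma$ is known and the noise level is not, Step (a) may instead count the eigenvalues of $\sum_{k\in J}\widehat P_k$ that strictly exceed

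$$\tfrac12\Big(|J|+\sqrt{|J|(|J|-\gamma)}\Big). \tag{9}$$

For orthogonal models $\gamma=1$, so this version has no tuning parameter.

## 4. Theory

We begin with a guarantee that adapts to the true structure.

**Theorem 1.** *Let the estimates be compatible with a model that has structure $\mathfrak S$ and gap at least $\gamma$. Suppose that*

$$\sum_{k\in J}\sin^22\theta_k<\gamma\qquad\text{for every switchable }J. \tag{10}$$

*Then Algorithm 1 returns $\mathfrak S$, and every compatible model with gap at least $\gamma$ has structure $\mathfrak S$. The algorithm forms and diagonalizes at most $K(m+1)$ matrices (5), and uses $O(Km^3)$ further arithmetic and set operations.*

*For equal angles, (10) reads $t(\mathfrak S)\sin^22\theta<\gamma$, and the version based on (9) also returns $\mathfrak S$.*

For $2\le t\le K$ and $0<\gamma\le1$, let $\mathcal M(t,\gamma)$ be the class of models with $K$ sources in $\mathbb R^n$, parity order at most $t$ and gap at least $\gamma$. A quantity is *identifiable* over a class if some function of the estimates returns it for every model in the class and all compatible estimates.

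**Theorem 2.**

*(a) Let $n\ge2^{t-1}+K-t$ and $\theta_k=\theta$. The structure is identifiable over $\mathcal M(t,\gamma)$ if and only if $t\sin^22\theta<\gamma$. Otherwise, two models in the class with different structures admit the same compatible estimates. For $\gamma=1$, both can be taken orthogonal.*

*(b) Take any orthogonal model with $\sum_Sr(S)<n$, and any switchable $J$ with $\sum_{k\in J}\sin^22\theta_k\ge1$. Then some estimates $(\widehat V_k)_{k\in J}$ are compatible both with $(V_k)_{k\in J}$ and with an orthogonal model on $J$ that has a different structure.*

Thus, for each orthogonal model with $\sum_S r(S)<n$, condition (10) with $\gamma=1$ is exact in the following sense. It holds if and only if the estimates of every sub-collection of sources always determine, among orthogonal models, the structure of that sub-collection.

The threshold can also be stated in terms of ranks.

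**Corollary 1.** *Let $t=\min\{K,\,2+\lfloor\log_2R\rfloor\}$ and $n\ge2^{t-1}+K-t$. The structure is identifiable over all models with source ranks at most $R$ and gap at least $\gamma$ if and only if $t\sin^22\theta<\gamma$.*

Sometimes only a summary $N_f=\sum_Sf(S)r(S)$ is wanted, such as the number of scores linking two groups of sources. With $f(\emptyset)=0$, there is a unique expansion $f=\sum_{J\neq\emptyset}c_Jx_J$. The *degree* of $f$ is the largest $|J|$ with $c_J\ne0$.

**Corollary 2.** *Let $f$ have degree $q\ge2$, and let $n\ge2^{q-1}+K-q$. Then $N_f$ is identifiable over all models with gap at least $\gamma$ if and only if $q\sin^22\theta<\gamma$.*

We next allow procedures that use the whole data. Each block is scaled so that its noise bound is one.

**Theorem 3.** *Let $n\ge2^{t-1}+K-t$, and let $(V_k)$ range over $\mathcal M(t,\gamma)$.*

*(a) In (1), suppose that $p_k\ge2^{t-1}$, that $\|E_k\|\le1$, and that the nonzero singular values of $Z_k$ are at least $\rho>0$. A function of $X_1,\dots,X_K$ that always returns $\mathfrak S$ exists if and only if*
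$$\rho>2\sqrt{t/\gamma}.$$
*In that case Algorithm 1 is such a function, with $\theta=\frac12\arcsin(2/\rho)$ and with $\widehat V_k$ spanned by the right singular vectors of $X_k$ whose singular values exceed one.*

*(b) Let the rows of all blocks be independent, with those of $X_k$ distributed as $N(0,\Psi_k+\Sigma_k)$. Here $\Psi_k\succeq0$ has range $V_k$ and nonzero eigenvalues at least $\ell>0$, and $0\preceq\Sigma_k\preceq I$. Both matrices are unknown. As $\min_kp_k\to\infty$ with $n$ and $K$ fixed, an estimator of $\mathfrak S$ that is consistent for all such parameters exists if and only if $\ell>\sqrt{t/\gamma}$.*

Part (a) shows that, for worst-case identification, nothing is lost by reducing each source to its score subspace. Part (b) shows that the obstruction also arises from Gaussian noise with unknown correlation between subjects.

Finally we consider the scores. For a class of models with a common structure, define
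$$\mathcal R=\inf_{\widehat W}\ \sup\ \sin\angle(\widehat W,W_{\mathcal F}).$$
The infimum is over estimators of the correct dimension based on the $\widehat V_k$. The supremum is over the models and their compatible estimates.

**Theorem 4.** *Fix a structure with $\sum_Sr(S)<n$, a family $\mathcal F$ and $\theta_k=\theta$.*

*(a) Over orthogonal models, with $A=\mathrm{Adv}(\mathcal F)$,*
$$\sin\big(\min\{A\theta,\pi/4\}\big)\le\mathcal R\le\min\{1,\,2A\sin\theta\}.$$

*(b) Let $\mathcal F$ be upward closed, $A=\mathrm{Adv}^+(\mathcal F)$ and $\kappa\ge2$. Over models that admit a score matrix with condition number at most $\kappa$,*
$$0.3\,\min\{1,\,2A\sin\theta\}\le\mathcal R\le\min\{1,\,2\kappa^2A\sin\theta\}.$$

*The estimator of Section 3.2 satisfies both upper bounds.*

The two sides in (a) differ by a factor of at most $1/\sin(1/2)<2.1$. So counting the scores of a given kind is governed by polynomial degree (Corollary 2), while locating them is governed by quantum query complexity. Aaronson et al. (2021) related these two complexity measures, also by means of Huang's matrix.

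For $\mathcal F=\{S\}$ the matrix $\Gamma$ is a row, and (6) is a linear program in its squared entries. Linear programming duality gives

$$\mathrm{Adv}(\{S\})^2=\min\Big\{\sum_ka_k:\ a_k\ge0,\ \sum_{k\in S\triangle T}a_k\ge1\text{ for all }T\in\mathcal A\setminus\{S\}\Big\}. \tag{11}$$

## 5. Examples

**Example 5.1 (three sources).** Let $w_0,\dots,w_3$ be orthonormal and $V_k=\mathrm{span}(w_0,w_k)$. There is one fully joint score and one individual score for each source. The vectors
$$w_{12}=\frac{w_0+w_1-w_2}{\sqrt3},\qquad w_{23}=\frac{w_0+w_2-w_3}{\sqrt3},\qquad w_{31}=\frac{w_0+w_3-w_1}{\sqrt3}$$
are also orthonormal. Let $V_k'$ be spanned by the two whose subscript contains $k$. This second model has only pairwise sharing.

Both principal angles between $V_k$ and $V_k'$ equal $\arcsin(1/\sqrt3)$. The two models can therefore be confused at $\theta=\frac12\arcsin(1/\sqrt3)\approx17.63^\circ$. By Theorem 1, no two structures of orthogonal three-source models can be confused at a smaller angle. With all ranks doubled, this extremal pair has the structures of simulation Models 4 and 3 of Choi and Jung (2022).

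**Example 5.2 (a spurious joint score).** Let $K\ge11$, let $e_1,\dots,e_K$ be orthonormal with span $L$, and let $V_k=\mathrm{span}\{e_l:l\ne k\}$. Each score misses one source, and none is fully joint. The parity order is three, since the patterns restricted to $J$ have size at least $|J|-1$.

Put $\bar e=K^{-1/2}\sum_le_l$, and let $\widehat V_k$ be the orthogonal complement of $e_k-K^{-1/2}\bar e$ in $L$. The error is $\theta=\arcsin K^{-1/2}$, and every $\widehat V_k$ contains $\bar e$. PSI therefore reports a fully joint score for every positive angle threshold. With threshold zero it reports no sharing at all. Algorithm 1 returns the true structure, because $3\sin^22\theta=12(K-1)/K^2<1$.

**Example 5.3 (counting without locating).** Add one orthogonal, fully joint score to Example 5.2, and take $n>K+1$. The parity order is still three, so the structure is recovered for all $\theta\le17.6^\circ$. However, (11) gives $\mathrm{Adv}(\{\mathcal K\})=\sqrt K$. Once $\theta\ge\pi/(4\sqrt K)$, every estimator of the joint score has worst-case error at least $45^\circ$.

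If the other scores are individual ones, one for each source, then (11) gives $\sqrt{K/(K-1)}$ instead. The joint score is then estimable with error of order $\theta$ for all $K$.

---

# Supplementary material

## A. Proofs

### A.1. Basic facts

*Proof of Lemma 2.1.* Every pair of sources is switchable: either they share a score, or each has a score that the other lacks. Every shattered set of size at least two is also switchable. This gives the lower bound.

Let $J$ be switchable. The sets $S\cap J$, $S\in\mathcal A$, include a whole parity class of subsets of $J$. Deleting a fixed element maps this class onto all subsets of the remaining elements, so $v\ge|J|-1$. Each $k\in J$ lies in $2^{|J|-2}$ members of the class, so $R\ge2^{|J|-2}$. ∎

**Lemma A.1.** *Let the estimates be compatible with a model of gap at least $\gamma$. If $\sum_{k\in J}\sin^22\theta_k<\gamma$, then $\widetilde d(J)=d(J)$. For equal angles, the same holds for the count based on (9).*

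*Proof.* For a unit vector $w$, put $\alpha_k=\angle(w,V_k)$ and $\beta_k=\angle(w,\widehat V_k)$. The spherical triangle inequality gives $|\alpha_k-\beta_k|\le\theta_k$. Also,
$$w^\top M_Jw=\sum_{k\in J}\cos2\theta_k\,(\sin^2\theta_k-\sin^2\beta_k).$$
This is nonnegative on $\bigcap_{k\in J}V_k$, where $\beta_k\le\theta_k$.

We use the identity
$$\sin^2(\beta+\theta)-\sin^22\theta=2\cos2\theta\,(\sin^2\beta-\sin^2\theta)-\sin^2(\beta-\theta).$$
It follows from $\sin^2x-\sin^2y=\sin(x+y)\sin(x-y)$ and $2\cos2\theta\sin(\beta+\theta)=\sin(\beta+3\theta)+\sin(\beta-\theta)$. Apply it with $\theta=\theta_k$ and $\beta=\min\{\beta_k,\pi/2-\theta_k\}$. Since $\alpha_k\le\beta+\theta_k\le\pi/2$ and $\beta\le\beta_k$,
$$\sin^2\alpha_k-\sin^22\theta_k\le2\cos2\theta_k\,(\sin^2\beta_k-\sin^2\theta_k).$$
For $w\perp\bigcap_{k\in J}V_k$, summing over $k$ and using (4) gives
$$-2\,w^\top M_Jw\ge\gamma-\sum_{k\in J}\sin^22\theta_k>0 .$$
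By the Courant–Fischer theorem, $M_J$ has exactly $d(J)$ nonnegative eigenvalues.

For the last claim, let $\theta_J=\frac12\arcsin\sqrt{\gamma/|J|}>\theta$, so that (9) equals $|J|\cos^2\theta_J$. The first claim holds with any $\theta'\in[\theta,\theta_J)$ in place of $\theta$. Taking $\theta'=\theta$ shows that the $d(J)$ largest eigenvalues of $\sum_{k\in J}\widehat P_k$ exceed (9). Letting $\theta'\uparrow\theta_J$ shows that the others do not. ∎

### A.2. Proof of Theorem 1

*The basis.* Let $\mathcal B^*$ consist of the $T\subseteq\mathcal K$ for which $x_T$, as a function on $\mathcal A$, is not in the span of the $x_{T'}$ with $T'$ earlier than $T$.

This family is closed under taking subsets. Indeed, suppose that $x_T$ is a combination of earlier $x_{T'}$, and let $k\notin T$. Multiplying by $x_{\{k\}}$ expresses $x_{T\cup\{k\}}$ through the $x_{T'\cup\{k\}}$. Each $T'\cup\{k\}$ is earlier than $T\cup\{k\}$, so $T\cup\{k\}\notin\mathcal B^*$.

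Write $[j]=\{1,\dots,j\}$, $\mathcal A_j=\{S\cap[j]:S\in\mathcal A\}$ and $\mathcal B_j=\{T\in\mathcal B^*:T\subseteq[j]\}$. The subsets of $[j]$ form an initial segment of the order. Their functions $x_T$ satisfy the same linear relations on $\mathcal A$ as on $\mathcal A_j$, and they span all functions on $\mathcal A_j$. Hence $(x_T)_{T\in\mathcal B_j}$ is a basis for the functions on $\mathcal A_j$, and $|\mathcal B_j|=|\mathcal A_j|\le m+1$. Closure under subsets gives

$$\mathcal B_j\subseteq\mathcal B_{j-1}\cup\{T\cup\{j\}:T\in\mathcal B_{j-1}\}. \tag{12}$$

*The induction.* We claim that, as long as every call to Step (a) returns $d(J)$, all computed dimensions are correct and stage $j$ ends with
$$\hat r=r_{[j]},\qquad\widehat{\mathcal A}=\mathcal A_j,\qquad\mathcal B=\mathcal B_j .$$
Assume this through stage $j-1$, and let $J=T\cup\{j\}$ with $\emptyset\ne T\in\mathcal B_{j-1}$. A proper subset of $J$ that contains $j$ was treated earlier in stage $j$. A nonempty subset that omits $j$ lies in $\mathcal B_{j-1}$, and by (12) it was treated at the stage of its largest element. So $\mathcal I(J)$ is computed from correct values and contains $d(J)$. In particular, Step (b) is correct whenever it is used.

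The function $y(S)=r_{[j]}(S\cup\{j\})$, $S\subseteq[j-1]$, is supported on $\mathcal A_{j-1}$ and solves the system in line 2. That system is nonsingular, so line 3 yields $r_{[j]}$. By (12), line 4 yields $\mathcal B_j$. The claim follows.

*Step (a) is called only on switchable sets.* Suppose that all earlier calls were correct and that $\mathcal I(J)$ contains $d(J)+i$ with $i\ne0$. Adding $i$ to $d(J)$ changes the right side of (3) by $(-1)^{|J\setminus T|}i$. Nonnegativity forces $r_J(T)\ge|i|$ for all nonempty $T$ in one parity class. So $J$ is switchable, and the call is correct by (10) and Lemma A.1. Thus all calls are correct, and the output is $\mathfrak S$. The same argument covers the version based on (9).

Now take any other compatible model with gap at least $\gamma$. Every call in this run has $\sum_{k\in J}\sin^22\theta_k<\gamma$, so it is correct for that model too. By the claim, the output is also that model's structure.

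*Cost.* Each stage examines at most $m+1$ sets. Each of them has $2^{|J|-1}\le m+1$, because $\mathcal B_{j-1}$ is closed under subsets. Computing $\mathcal I(J)$ therefore takes $O(3^{|J|})=O(m^2)$ operations. Lines 2–4 take $O(m^3)$ operations per stage. ∎

### A.3. Proof of Theorem 2 and its corollaries

**Lemma A.2.** *Let $t\ge2$. Let $a_1,\dots,a_t\in\mathbb R^t$ be unit vectors with Gram matrix at least $\gamma I$, and let $h\in\mathbb R^t$ be a unit vector. There are two models $V^+$ and $V^-$ with $t$ sources in $\mathbb R^{2^{t-1}}$ such that:*

1. *the index-sets of $V^+$ are the nonempty $T\subseteq[t]$ with $t-|T|$ even, those of $V^-$ are the nonempty $T$ with $t-|T|$ odd, and each has rank one;*
2. *both have gap at least $\gamma$, and both are orthogonal if the $a_k$ are orthonormal;*
3. *$\|P_k^+-P_k^-\|\le|\langle h,a_k\rangle|$ for all $k$.*

*Proof.* Let $\Lambda=\Lambda^{\rm even}\oplus\Lambda^{\rm odd}$ be the exterior algebra of $\mathbb R^t$ with its standard inner product. Let $c(a)$ be exterior multiplication by $a$. Its transpose is contraction with $a$, and

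$$c(a)c(b)+c(b)c(a)=0,\qquad c(a)^\top c(b)+c(b)c(a)^\top=\langle a,b\rangle I . \tag{13}$$

Hence $N_k=c(a_k)c(a_k)^\top$ is an orthogonal projection that preserves degree. Let $b_1,\dots,b_t$ be the basis dual to $a_1,\dots,a_t$, and put $b_L=\bigwedge_{l\in L}b_l$. Contraction with $a_k$ sends $b_L$ to $\pm b_{L\setminus\{k\}}$ if $k\in L$, and to zero otherwise. Therefore
$$\ker N_k=\mathrm{span}\{b_L:k\notin L\}.$$
On each of $\Lambda^{\rm even}$ and $\Lambda^{\rm odd}$, these kernels form a model in which $b_L$ has pattern $[t]\setminus L$. If the $a_k$ are orthonormal, so are the $b_L$.

For the gap, write $\sum_{k\in J}a_ka_k^\top=\sum_i\mu_if_if_i^\top$ with orthonormal $f_i$ and $\mu_i>0$. The $\mu_i$ are the eigenvalues of a principal submatrix of the Gram matrix, so $\mu_i\ge\gamma$. By bilinearity,
$$\sum_{k\in J}N_k=\sum_i\mu_i\,c(f_i)c(f_i)^\top .$$
The projections on the right commute, by (13). Every nonzero eigenvalue is thus a nonempty sum of some $\mu_i$, and is at least $\gamma$.

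Let $O=c(h)+c(h)^\top$. It is symmetric, satisfies $O^2=I$, and exchanges $\Lambda^{\rm even}$ with $\Lambda^{\rm odd}$. Define, inside $\Lambda^{\rm even}$,
$$V_k^+=\ker N_k\cap\Lambda^{\rm even},\qquad V_k^-=O\big(\ker N_k\cap\Lambda^{\rm odd}\big).$$
Properties 1 and 2 follow. By (13), $c(h)N_k-N_kc(h)=-\langle h,a_k\rangle\,c(a_k)$. Combining this with its transpose gives
$$ON_k-N_kO=\langle h,a_k\rangle\,\big(c(a_k)^\top-c(a_k)\big).$$
The last factor is an orthogonal matrix, again by (13). Hence $\|P_k^+-P_k^-\|\le\|ON_kO-N_k\|=|\langle h,a_k\rangle|$. ∎

We also use midpoints. If $\angle(V,V')\le2\theta<\pi/2$, then the span of the sums of corresponding principal vectors lies within $\theta$ of both subspaces.

*Proof of Theorem 2(a).* Sufficiency is Theorem 1. For necessity, choose unit vectors with $\langle a_k,a_l\rangle=-(1-\gamma)/(t-1)$ for $k\ne l$. Their Gram matrix has eigenvalue $\gamma$ on the all-ones vector, and its other eigenvalues are at least one. Then $h=(t\gamma)^{-1/2}\sum_ka_k$ is a unit vector with $\langle h,a_k\rangle=\sqrt{\gamma/t}$.

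Embed the two models of Lemma A.2 in $\mathbb R^n$. For each $k>t$, let $V_k^+=V_k^-$ be a new coordinate axis, orthogonal to $\mathbb R^{2^{t-1}}$ and to the other new axes. On $\mathbb R^{2^{t-1}}$, the new sources add a nonnegative integer multiple of $I$ to $\sum_{k\in J}(I-P_k)$. On the orthogonal complement, that sum has integer eigenvalues. The gaps therefore remain at least $\gamma$.

A source $k>t$ shares no score, so it lies in no switchable set of size three or more. Both parity orders thus equal $t$. The structures differ, the source ranks agree and are at most $2^{t-2}$, and

$$\|P_k^+-P_k^-\|\le\sqrt{\gamma/t}\qquad(k\in\mathcal K). \tag{14}$$

If $t\sin^22\theta\ge\gamma$, the midpoints are compatible with both models. ∎

*Proof of Theorem 2(b).* The projections $P_k$, $k\in J$, commute. For each $T$ in the parity class that makes $J$ switchable, choose a unit common eigenvector $w_T$ with $P_kw_T=\mathbb 1\{k\in T\}\,w_T$. For $T=\emptyset$ this is possible because $\sum_Sr(S)<n$. Let $L$ be the span of these vectors.

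Apply Lemma A.2 with $t=|J|$, orthonormal $a_k$, and a unit $h$ satisfying $|\langle h,a_k\rangle|\le\sin2\theta_k$. Such an $h$ exists by hypothesis. The restrictions of the $P_k$ to $L$ are isometric to one of the two resulting models. Replace them by the other model, and leave the $P_k$ unchanged on $L^\perp$. The new model is orthogonal, its $d(J)$ differs by one, and its $k$th subspace is within $2\theta_k$ of $V_k$. Take midpoints. ∎

*Proof of Corollary 1.* Sufficiency follows from Lemma 2.1 and Theorem 1. For necessity, the pair in (14) has source ranks at most $2^{t-2}\le R$. ∎

*Proof of Corollary 2.* We have $N_f=\sum_Jc_J\,d(J)$, so Lemma A.1 gives sufficiency. For necessity, choose $J$ with $|J|=q$ and $c_J\ne0$, and build the pair in (14) on the sources in $J$. The two values of $N_f$ differ by $\sum_{T\subseteq J}(-1)^{|J\setminus T|}f(T)=c_J$. ∎

### A.4. Proof of Theorem 3

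The next lemma is a rectangular form of the $\sin2\Theta$ theorem. We prove it by the reflection argument of Davis and Kahan (1970).

**Lemma A.3.** *Let $Z$ have rank $r$, row space $V$ and nonzero singular values at least $\rho>2$. If $\|E\|\le1$, then exactly $r$ singular values of $X=Z+E$ exceed one. The corresponding right singular subspace satisfies $\angle(\widehat V,V)\le\frac12\arcsin(2/\rho)$.*

*Proof.* The first claim follows from Weyl's inequality. Let $Q=2\widehat P-I$, and let $Q_L$ be the analogous reflection for the left singular subspace. Then $Q_LXQ=X$, so $Z^*=Q_LZQ$ satisfies $\|Z-Z^*\|\le2$. The projection onto the row space of $Z^*$ is $P^*=QPQ$. Hence
$$\rho\,\|P(I-P^*)\|\le\|Z(I-P^*)\|=\|(Z-Z^*)(I-P^*)\|\le2 .$$

Let $\vartheta=\angle(\widehat V,V)$, and take a unit $w\in V$ with $P\widehat Pw=\cos^2\vartheta\,w$. Then $\|P^*w\|=\|PQw\|=|\cos2\vartheta|$. It follows that $\sin2\vartheta=\|(I-P^*)w\|\le2/\rho<1$.

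The same bound holds for $Z+sE$ with $0\le s\le1$. Along this path $\vartheta$ is continuous, starts at zero and never equals $\pi/4$. So $\vartheta<\pi/4$, and the bound follows. ∎

*Proof of Theorem 3(a).* If $\rho>2\sqrt{t/\gamma}$, Lemma A.3 gives compatible estimates with $t\sin^22\theta=4t/\rho^2<\gamma$. Apply Theorem 1.

Otherwise, take the pair in (14). Let $L_k$ be a $p_k\times n$ matrix of norm one that is isometric on $V_k^++V_k^-$, a space of dimension at most $2^{t-1}$. Put
$$Z_k^\pm=\rho L_kP_k^\pm,\qquad X_k=\tfrac12(Z_k^++Z_k^-).$$
Then $\|X_k-Z_k^\pm\|\le\frac\rho2\sqrt{\gamma/t}\le1$. The same data arise from both structures. ∎

*Proof of Theorem 3(b).* If $\ell>\sqrt{t/\gamma}$, choose $\delta>0$ with $\ell/(1+\delta)>\sqrt{t/\gamma}$. We have $\|2\Sigma_k-I\|\le1$. By the law of large numbers, with probability tending to one,
$$\Big\|\frac{2X_k^\top X_k/p_k-I}{1+\delta}-\frac{2\Psi_k}{1+\delta}\Big\|\le1\qquad\text{for all }k.$$
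Apply part (a) to these $n\times n$ matrices, with $\rho=2\ell/(1+\delta)$.

Otherwise, take the pair in (14) and put $\Psi_k^\pm=\ell P_k^\pm$. The difference $\Psi_k^+-\Psi_k^-$ has norm at most one. Let $\Sigma_k^-$ be its positive part and $\Sigma_k^+$ its negative part. Then $0\preceq\Sigma_k^\pm\preceq I$ and $\Psi_k^++\Sigma_k^+=\Psi_k^-+\Sigma_k^-$. The data have the same distribution under both structures. ∎

### A.5. Proof of Theorem 4

The following duality is known for adversary bounds (Reichardt, 2009; Lee et al., 2011). We prove the form that we need.

**Lemma A.4.** *For upward closed $\mathcal F$, there are vectors satisfying (7).*

*Proof.* Every entry of $\sum_kD_k^+$ is positive, so $A=\mathrm{Adv}^+(\mathcal F)$ is finite and positive. Consider positive semidefinite $\mathcal A\times\mathcal A$ matrices $C_k$ such that the diagonal entries of $\sum_kC_k$ are at most $A$. With $C_k^{\mathcal{FG}}$ denoting the $\mathcal F\times\mathcal G$ block, the matrices $\sum_kD_k^+\circ C_k^{\mathcal{FG}}$ form a compact convex set $\mathcal C$. It suffices to show that $\mathcal C$ contains the all-ones matrix, since the $u_{Sk}$ can then be taken as Gram vectors of $C_k$.

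Fix $B\in\mathbb R^{\mathcal F\times\mathcal G}$. By semidefinite duality, with both programs strictly feasible, $\max_{C\in\mathcal C}\langle B,C\rangle$ is the infimum of $\frac A2\sum_{S\in\mathcal A}y_S$ over positive $y$ such that
$$\mathrm{diag}(y)\succeq\begin{pmatrix}0&B\circ D_k^+\\(B\circ D_k^+)^\top&0\end{pmatrix}\qquad\text{for all }k.$$
For such $y$, the matrix $\Gamma_{ST}=B_{ST}/\sqrt{y_Sy_T}$ satisfies $\|\Gamma\circ D_k^+\|\le1$, and so $\|\Gamma\|\le A$. Hence
$$\sum_{S,T}B_{ST}\le A\Big(\sum_{S\in\mathcal F}y_S\sum_{T\in\mathcal G}y_T\Big)^{1/2}\le\frac A2\sum_{S\in\mathcal A}y_S .$$
No hyperplane strictly separates the all-ones matrix from $\mathcal C$, so it belongs to $\mathcal C$. ∎

*Upper bound in (b).* Complete the score matrix to an invertible $n\times n$ matrix $G$. To do so, append an orthogonal basis of the complement of its column space, scaled to one of its singular values. Then $\|G\|\,\|G^{-1}\|\le\kappa$. Give the new columns the pattern $\emptyset$, and let $\Pi_S$ be the coordinate projection onto the positions with pattern $S$.

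Let $\xi\in W_{\mathcal F}$ be a unit vector, and put $z_S=G\Pi_SG^{-1}\xi$. These vectors sum to $\xi$ over $S\in\mathcal F$, and the columns of $Y_k(z)$ lie in $V_k$. By (7),
$$\sum_k\|Y_k(z)\|_F^2\le\|G\|^2\sum_{S\in\mathcal F}\|\Pi_SG^{-1}\xi\|^2\sum_k\|u_{Sk}\|^2\le\kappa^2A .$$
Since $\|(I-\widehat P_k)P_k\|\le\sin\theta$, we obtain

$$H(\xi)\le2\kappa^2A\sin^2\theta . \tag{15}$$

By the Courant–Fischer theorem, (15) also holds for all unit $\xi\in\widehat W_{\mathcal F}$.

Next let $\eta\perp W_{\mathcal F}$ be a unit vector, and put $\eta_T=G^{-\top}\Pi_TG^\top\eta$. Then $\eta=\sum_{T\in\mathcal G}\eta_T$, and $\eta_T\perp V_k$ whenever $k\notin T$. The matrices
$$Y_k'=\sum_{T\in\mathcal G,\ k\notin T}\eta_T\,u_{Tk}^\top$$
have columns orthogonal to $V_k$. As above, $\sum_k\|Y_k'\|_F^2\le\kappa^2A$.

For any $\xi\in\mathbb R^n$ and any $z$ with $\sum_Sz_S=\xi$, the first condition in (7) gives
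$$\langle\xi,\eta\rangle=\sum_{S,T}\langle z_S,\eta_T\rangle=\sum_k\langle Y_k(z),Y_k'\rangle=\sum_k\langle(I-P_k)Y_k(z),Y_k'\rangle .$$
Moreover $\|(I-P_k)Y_k\|_F\le\|(I-\widehat P_k)Y_k\|_F+\sin\theta\,\|Y_k\|_F$. Applying the Cauchy–Schwarz inequality and minimizing over $z$, we get
$$\langle\xi,\eta\rangle^2\le2\kappa^2A\,H(\xi).$$
Together with (15), this gives $\sin\angle(\widehat W_{\mathcal F},W_{\mathcal F})\le2\kappa^2A\sin\theta$.

*Upper bound in (a).* Take $G$ orthogonal and set $V_{K+k}=V_k^\perp$. Each of the $2K$ subspaces is spanned by the columns whose enlarged pattern contains its index, and each is within $\theta$ of its estimate. The preceding argument therefore applies with $\kappa=1$.

The matrices $\Gamma\circ D_k^+$ and $\Gamma\circ D_{K+k}^+$ occupy disjoint rows and disjoint columns, and their sum is $\Gamma\circ D_k$. So $\|\Gamma\circ D_k\|$ is the larger of their two norms. Thus $\mathrm{Adv}^+$ for the enlarged patterns equals $\mathrm{Adv}(\mathcal F)$.

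*Lower bounds.* Start from an orthogonal model with the given structure, and use its subspaces $V_k$ as the estimates. Let $W_\emptyset$ be the orthogonal complement of all the scores, which is nonzero. Choose unit vectors $w_S\in W_S$ for $S\in\mathcal A$. For a maximizer $\Gamma$ in the definition of $A$, put
$$B=\sum_{S\in\mathcal F,\,T\in\mathcal G}\Gamma_{ST}\,w_Tw_S^\top .$$
Then $\|B\|=A$. The matrix $B$ maps $W_{\mathcal F}$ into $W_{\mathcal F}^\perp$ and vanishes on $W_{\mathcal F}^\perp$.

For (a), let $\Omega=B-B^\top$. Then $\Omega P_k-P_k\Omega=B_k+B_k^\top$, where
$$B_k=\sum_{S,T}\Gamma_{ST}\big(\mathbb 1\{k\in S\}-\mathbb 1\{k\in T\}\big)\,w_Tw_S^\top .$$
The coefficient matrix differs from $\Gamma\circ D_k$ only in the signs of some rows. The commutator therefore has norm at most one, and $\|e^{s\Omega}P_ke^{-s\Omega}-P_k\|\le|s|$. Dividing the rotation into $N$ equal steps gives
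$$\angle(e^{s\Omega}V_k,V_k)\le\lim_{N\to\infty}N\arcsin(|s|/N)=|s| .$$

Take $s=\min\{\theta,\pi/(4A)\}$. Both rotated models $(e^{\pm s\Omega}V_k)$ are orthogonal and compatible with the estimates. For a top singular pair $Bx=Ay$, we have $x\in W_{\mathcal F}$, $y\perp W_{\mathcal F}$ and
$$e^{2s\Omega}x=\cos(2sA)\,x+\sin(2sA)\,y .$$
The two targets $e^{\pm s\Omega}W_{\mathcal F}$ are thus at an angle of at least $2sA$. Any estimate misses one of them by at least $sA=\min\{A\theta,\pi/4\}$.

For (b), choose $s$ with $sA=\frac13\min\{1,2A\sin\theta\}$, and let $G_\pm=I\pm sB$. Since $B^2=0$, these matrices are inverse to each other, and each has norm at most $4/3$. The models $(G_\pm V_k)$ have the given structure and score matrices of condition number at most $16/9<2$.

We have $\|(I-P_k)BP_k\|=\|\Gamma\circ D_k^+\|\le1$. So for $x\in V_k$,
$$\|(I-P_k)G_\pm x\|\le s\|x\|\le\tfrac43\,s\,\|G_\pm x\|\le\sin\theta\,\|G_\pm x\| ,$$
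and both models are compatible with the estimates.

Let $x_i$ be an orthonormal basis of $W_{\mathcal F}$ consisting of right singular vectors of $B$. The targets $G_\pm W_{\mathcal F}$ are spanned by the vectors $x_i\pm sBx_i$, and vectors with different $i$ are orthogonal. The angle between the targets is therefore $2\arctan(sA)$. Since $sA\le1/3$,
$$\mathcal R\ge\sin\arctan(sA)\ge0.9\,sA=0.3\,\min\{1,2A\sin\theta\}.\qquad∎$$
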